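\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Model-Free Control of Fully Actuated Nonlinear Systems Under Convex Time-Varying Constraints: The Competitive Ratio of Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much control effort is lost by enforcing constraints with no model and no preview. We consider first-order, fully actuated nonlinear systems in $\R^n$ with a positive definite input gain, under bounded convex constraints that move at bounded speed and remain strictly feasible. The benchmark is the least $L^1$ effort on $[0,T]$ when the plant, the disturbance and the future constraints are known. Let $L$ and $\mu$ be Lipschitz and one-sided Lipschitz constants of the drift, let $\kappa$ be the ratio of the gain bounds, and let $\Gamma=1+L\int_0^Te^{\mu t}dt$. First, we design a funnel-based controller that enforces the constraints with a bounded input. When tuned with $L$, $\mu$, $T$ and a bound on the drift, it spends at most $O(n\kappa\Gamma)$ times the benchmark, plus an arbitrarily small constant. Next, we show for $n\ge2$ that every deterministic controller loses a factor of order $\kappa\Gamma$ on some time-varying plant of this class. Hence the optimal ratio has order $\kappa\Gamma$ in each fixed dimension $n\geq 2$, and it is finite on an infinite horizon exactly when $\mu<0$. Finally, if the input may grow polylogarithmically in time, one controller without plant-dependent tuning achieves a finite ratio, up to an additive constant, on every such plant that contracts in a constant metric.
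\end{abstract}

\section{Introduction}

Funnel control \cite{irs} and prescribed performance control \cite{br} keep the outputs of an uncertain nonlinear system between time-varying bounds without using a model. Mehdifar, Lindemann, Bechlioulis and Dimarogonas \cite{source} extended these methods to coupled constraints, by merging the constraints into one scalar margin and imposing one funnel on it. Higher-order systems and infeasible constraints are treated in \cite{followup}. The resulting law is a model-free alternative to control barrier functions \cite{ames}.

A barrier function filter has one property that this law lacks: it intervenes as little as possible at each instant. Lanza et al.\ \cite{lanza} recover a form of this property without a model, by optimizing pointwise over a set of funnel inputs. However, none of these results compares the total effort spent with the total effort needed. Under coupled constraints the two can be far apart. In Section~\ref{sec:example}, the pointwise smallest input costs arbitrarily more than necessary, although the model is known exactly.

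In this paper we compare a controller that knows neither the plant nor the future constraints with the best input computed in hindsight. We work with first-order, fully actuated plants and convex constraints, the first of the two classes singled out in \cite[Lemma~3]{source}. With the constants defined in Section~\ref{sec:problem}, the best ratio $R^*$ of the two efforts that a deterministic controller can guarantee satisfies
\[
10^{-4}\,\kappa\,\Gamma\ \le\ R^*\ \le\ c_0\,n\,\kappa\,\Gamma,\qquad n\ge2,
\]
where $c_0$ is an absolute constant. The ratio does not depend on the number, shape or speed of the constraints, or on the size of the disturbance. For contracting drift ($\mu<0$) it has order $\kappa L/|\mu|$ on an infinite horizon. It grows linearly with the horizon if $\mu=0$, and exponentially if $\mu>0$. Our controller enforces the constraints even if its plant bounds are wrong. Only the effort guarantee depends on them.

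The closest earlier work is on convex body chasing, introduced by Friedman and Linial \cite{fl}. This is, in discrete form, the special case $\dot x=u$. Bubeck et al.\ \cite{blls} proved that its competitive ratio is finite, Argue et al.\ \cite{aggt} and Sellke \cite{sellke} reduced it to $O(n)$, and Christianson \cite{chris} gave a linear lower bound. Competitive control has been developed for known dynamics with quadratic or strongly convex costs \cite{shi,pan,goel}. Zhou et al.\ \cite{zhou} treat time-varying constraints for a known control-affine model and bound a dynamic regret. Ho et al.\ \cite{ho} handle unknown dynamics by chasing convex sets of parameters, and bound the number of mistakes. We know of no earlier multiplicative effort guarantee for an unknown nonlinear plant under hard time-varying constraints.

The difficulty is that the drift is observed only along the actual trajectory. A chasing algorithm may move away from the optimal trajectory. The unknown difference between the two drifts then moves the optimal trajectory at no cost, the algorithm pays to follow, and the error feeds back. We break this loop with a new inequality for the work function (Lemma~\ref{lem:key}). It provides a restart point that approaches every feasible trajectory at once, up to an error that is quadratic in the length of that trajectory.

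\section{Problem Formulation}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(t,x)+g(t,x)u,\qquad x(0)=x_0,
\end{equation}
with $x,u\in\R^n$. Disturbances and any nominal feedback are included in $f$. Norms are Euclidean, and $\mu^+=\max\{\mu,0\}$.

Following \cite{source}, we write funnel and one-sided output constraints as $\psi_i(t,x)>0$ and merge them into the margin
\[
\alpha(t,x)=\min_i\psi_i(t,x)-\rho(t).
\]
The function $\rho\le0$ vanishes after a user-defined time and allows for an initial violation. The task is to keep $\alpha(t,x(t))>0$. We use only the following properties of $\alpha$.

\begin{assumption}\label{as:con}
There are a compact convex set $X$ of diameter at most $D$ and constants $V,\varrho>0$ such that:
(i) $\alpha(t,\cdot)$ is concave, and negative outside the interior of $X$;
(ii) $|\alpha(t,x)-\alpha(t',x')|\le\|x-x'\|+V|t-t'|$ for $x,x'\in X$;
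(iii) $\max_x\alpha(t,x)\ge\varrho$ for all $t$, and $\alpha(0,x_0)>0$.
\end{assumption}

For concave $\psi_i$, the coercivity and feasibility assumptions of \cite{source} give Assumption~\ref{as:con} after $\alpha$ is multiplied by a constant. By (i) and (ii), if $\alpha(t,z)>0$, then the ball of radius $\alpha(t,z)$ about $z$ lies in the interior of $X$. In particular, $D\ge2\varrho$.

\begin{assumption}\label{as:plant}
On $X$, the maps $f$ and $g$ are measurable in $t$ and Lipschitz in $x$, uniformly in $t$. There are constants $\bar f\ge0$ and $\Lambda\ge\lambda>0$ such that $\|f\|\le\bar f$, $\|g\|\le\Lambda$, and $z^\top gz\ge\lambda\|z\|^2$ for all $z\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:inc}
The constants $L>0$ and $\mu\in[-L,L]$ satisfy, for all $t$ and all $x,y\in X$,
\begin{align*}
\|f(t,x)-f(t,y)\|&\le L\|x-y\|,\\
(x-y)^\top\big(f(t,x)-f(t,y)\big)&\le\mu\|x-y\|^2 .
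\end{align*}
\end{assumption}

Assumption~\ref{as:inc} only names two constants, since every Lipschitz drift satisfies it with $\mu=L$. The case $\mu<0$ is contraction \cite{ls}. For a horizon $T\in(0,\infty]$, define
\begin{equation}\label{eq:Gamma}
\kappa=\frac\Lambda\lambda,\qquad E=\int_0^Te^{\mu t}dt,\qquad\Gamma=1+LE .
\end{equation}

An \emph{instance} is a tuple $(f,g,\alpha,x_0)$ satisfying Assumptions~\ref{as:con}--\ref{as:inc}. A \emph{controller} is a deterministic rule that determines $u$ on $[0,t]$ from $x$ and $\alpha$ on $[0,t]$, and that yields unique closed-loop solutions. At time $t$ it sees the function $\alpha(t,\cdot)$. It is not given $f$, $g$ or future constraints. Its effort is
\[
J(t)=\int_0^t\|u(s)\|\,ds .
\]
A pair $(y,u^*)$ is \emph{admissible} on $[0,t]$ if $u^*$ is integrable, $\dot y=f(s,y)+g(s,y)u^*$, and $\alpha(s,y(s))\ge0$ on $[0,t]$. The benchmark $J^*(t)$ is the infimum of $\int_0^t\|u^*\|$ over admissible pairs with $y(0)=x_0$. Thus the benchmark may touch the boundary and use arbitrarily large inputs.

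\begin{definition}\label{def:R}
Fix $n,\lambda,\Lambda,L,\mu,T$. A number $R$ is \emph{achievable} if, for all $\bar f,V,D,\varrho$ and all $\delta>0$, some controller keeps $\alpha>0$ and satisfies
\[
J(t)\le R\,J^*(t)+\delta,\qquad t\le T,
\]
on every instance with these constants. The infimum of the achievable numbers is the \emph{optimal ratio} $R^*$.
\end{definition}

Our goal is to determine $R^*$ and to attain it, up to a factor depending only on $n$, with a bounded input.

\section{Main Results}

\subsection{Two Points Defined by the Work Function}\label{sub:work}

We begin without dynamics. Let $b\in\R^n$ be a base point, and let $\C_1,\dots,\C_N$ be nonempty compact convex sets. The work functions are $W_0(y)=\|y-b\|$ and
\begin{equation}\label{eq:W}
W_i(y)=\min_{a\in\C_i}\big(W_{i-1}(a)+\|y-a\|\big).
\end{equation}
Thus $W_i(y)$ is the length of a shortest path from $b$ to $y$ that visits $\C_1,\dots,\C_i$ in order. Put $d_i=\min W_i$.

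For almost every $\theta$ with $\|\theta\|\le\frac12$, the function $W_i(y)-\theta^\top y$ has a unique minimizer. Let $\hat s_i$ be the mean of this minimizer over the ball $\|\theta\|\le\frac12$. This is Sellke's functional Steiner point \cite{sellke}, with the radius halved to keep it near $b$. The next lemma is his argument, adapted to this radius.

\begin{lemma}\label{lem:steiner}
We have $\hat s_0=b$, and $\hat s_i\in\C_i$ and $\|\hat s_i-b\|\le3d_i$ for $i\ge1$. Moreover, $\sum_{i=1}^N\|\hat s_i-\hat s_{i-1}\|\le2nd_N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steiner}.
\end{proof}

The Steiner point moves little, but it need not approach the benchmark. For that purpose we use a second point.

\begin{lemma}\label{lem:key}
The function $\Psi_i(y)=W_i(y)^2-\|y-b\|^2$ is convex and $4d_i$-Lipschitz. For $i\ge1$, $W_i$ has a unique minimizer $m_i$, and $m_i\in\C_i$. If $\eta_i\in\C_i$ for $1\le i\le N$ and $\sum_{i=2}^N\|\eta_i-\eta_{i-1}\|\le\ell$, then
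\begin{equation}\label{eq:key}
\|\eta_N-m_N\|^2+\tfrac12d_N^2\ \le\ \|\eta_N-b\|^2+8\ell^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} extends the Pythagorean inequality for a projection to a whole sequence of sets. In a time interval of length $\tau$, the unknown drift contributes $O(L\tau)$ to $\ell$, and hence only $O(L^2\tau^2)$ to the last term. To first order, the drift therefore acts only through $\mu$.

The convexity of $\Psi_i$ also follows from Reshetnyak's theorem \cite[Thm.~II.11.1]{bh}, by gluing copies of $\R^n$ along the sets $\C_i$. That construction was used for billiards in \cite{bfk}, and it suggested the lemma. Our proof is elementary.
\end{remark}

\subsection{Designing a Target Under Unknown Drift}\label{sub:target}

Choose design values $L>0$, $\mu\in[-L,L]$ and $T$ with $\Gamma<\infty$. Choose also a speed $v$ and tolerances $\eps_j>0$ with
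\begin{equation}\label{eq:par}
\begin{gathered}
v\ge\frac{4VD}{\varrho},\qquad
\eps_0\le\min\Big\{\frac\varrho8,\frac{\alpha(0,x_0)}4,\frac{v}{600L\Gamma}\Big\},\\
\tfrac12\eps_j\le\eps_{j+1}\le\eps_j,\qquad\textstyle\sum_j\eps_j=\infty .
\end{gathered}
\end{equation}
The sampling times are $t_0=0$ and $t_{j+1}=t_j+\eps_j/v$. We call $I_j=[t_j,t_{j+1})$ step $j$.

Steps are grouped into \emph{windows}. Let $T_0=0$, and let $T_{k+1}$ be the last sampling time not exceeding $T_k+\bar\tau_k$, where
\begin{equation}\label{eq:tau}
\bar\tau_k=\frac{e^{\mu^+\min\{T_k,T\}}}{300L\Gamma}.
\end{equation}
By \eqref{eq:par}, $\bar\tau_k/2\le T_{k+1}-T_k\le\bar\tau_k$.

Suppose that a nonempty compact convex set $\C_j$ is revealed at each time $t_j$, $j\ge1$. We define targets $s_j\in\C_j$, starting from $s_0=x_0$. In window $k$, the base point $b_k$ is the target at time $T_k$, and the work function \eqref{eq:W} is built only from the sets revealed after $T_k$. The rule is:
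\begin{itemize}
\item if $T_k<t_j<T_{k+1}$, then $s_j$ is the Steiner point of the current work function;
\item if $t_j=T_{k+1}$, then $s_j$ is its minimizer.
\end{itemize}
Write $s(t)=s_j$ on $I_j$. The next lemma bounds the movement of the target by that of any feasible path, without charging the path for the part of its velocity that a drift could explain.

\begin{lemma}\label{lem:robust}
Let $t_N\le T$, and let $\eta$ be absolutely continuous on $[0,t_N]$ with $\eta(t_j)\in\C_j$ for $1\le j\le N$. Suppose that $\dot\eta=F+\chi$, where, almost everywhere,
\begin{equation}\label{eq:free}
\|F\|\le L\|\eta-s\|,\qquad F^\top(\eta-s)\le\mu\|\eta-s\|^2 .
\end{equation}
Then, with $c_1=2\cdot10^4$,
\[
\sum_{j=1}^N\|s_j-s_{j-1}\|\le c_1n\Gamma\Big(\|\eta(0)-x_0\|+\int_0^{t_N}\!\|\chi\|\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\subsection{Controller Design and Effort Analysis}

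Each step is either a \emph{coast} or a \emph{thrust}. The controller records the motion observed while coasting in a vector $q$, defined by $q(0)=0$, $\dot q=\dot x$ on coast steps, and $\dot q=0$ on thrust steps. Only the values $q(t_j)$ are used, so no differentiation is needed. At time $t_j$, with $x_j=x(t_j)$, the controller does the following.
\begin{enumerate}
\item It forms the sets
\[
K_j=\{z:\alpha(t_j,z)\ge4\eps_j\},\qquad\C_j=K_j-q(t_j),
\]
computes $s_j$ as in Subsection~\ref{sub:target}, and puts $z_j=s_j+q(t_j)\in K_j$.
\item If $\|x_j-z_j\|\le\eps_j$, the step is a coast, and $p_j=x_j$. Otherwise it is a thrust. In that case $p_j$ is obtained by projecting $x_j$ onto $K_j$ and then moving toward $z_j$ by the distance $\eps_j$, stopping at $z_j$ if it is reached earlier.
\item On $I_j$, it tracks the segment from $x_j$ to $p_j$ by a funnel law with a dead zone:
\begin{align}
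e&=x-x_j-\frac{t-t_j}{t_{j+1}-t_j}(p_j-x_j),\nonumber\\
u&=-\frac{\max\{0,\,4\|e\|-\eps_j\}}{\eps_j-2\|e\|}\,\frac{e}{\|e\|},\label{eq:law}
\end{align}
with $u=0$ for $e=0$.
\end{enumerate}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:con} and \ref{as:plant} hold, and let the parameters be chosen as in Subsection~\ref{sub:target}. Put $c_0=5\cdot10^5$.

(a) The closed loop has a unique solution on $[0,\infty)$. It satisfies $\alpha(t,x(t))>\eps_j$ on $I_j$, and $\|u\|\le(\bar f+5v)/\lambda$.

(b) Suppose in addition that Assumption~\ref{as:inc} holds with the design values $L,\mu$, and that $v\ge c_0n\Gamma\bar f$. Then, for every $t\le T$ and every admissible pair $(y,u^*)$ on $[0,t]$,
\begin{equation}\label{eq:main}
J(t)\le\frac{c_0n\Gamma}{\lambda}\Big(\Lambda\!\int_0^t\!\|u^*\|+\|y(0)-x_0\|+B(t)\Big),
\end{equation}
where
\[
B(t)=\frac{16}{\varrho}\Big(D\eps_0+\Big(1+\frac{LD}{v}\Big)\sum_{t_j\le t}\eps_j^2\Big).
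\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}\label{rem:eps}
For $\eps_j=\eps_0/(j+1)$, we have $B(t)=O(\eps_0)$ uniformly in $t$. Hence the ratio $c_0n\kappa\Gamma$ is achievable. For constant $\eps_j$, the sampling is periodic, the margin is uniformly positive, and $B(t)=O(\eps_0(1+t))$. Neither the ratio nor the input bound depends on the tolerances. The controller does not use $\lambda$ or $\Lambda$.
\end{remark}

\begin{remark}
The second class in \cite[Lemma~3]{source} consists of funnels on the components of a $C^2$ diffeomorphism $h$. In the coordinates $h(x)$ these constraints are boxes, and the substitution $u=(\partial h/\partial x)^\top\tilde u$ preserves positive definiteness of the gain. Theorem~\ref{th:upper} thus applies to this class too, with the constants and the effort measured in the new coordinates.
\end{remark}

\subsection{Optimality and Removal of Prior Bounds}

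The factors $\kappa$ and $\Gamma$ in \eqref{eq:main} are both necessary, and so is their product.

\begin{theorem}\label{th:lower}
Fix $n\ge2$ and $\lambda,\Lambda,L,\mu,T$ with $\Gamma<\infty$. There are constants $\bar f,V,D,\varrho$ with the following property. If a controller keeps $\alpha>0$ on all instances with these constants, then on one such instance, at some time $t\le T$,
\[
J^*(t)\le\frac2\Lambda\qquad\text{and}\qquad J(t)\ge\frac{\Gamma}{4400\lambda}.
\]
This instance has box constraints, and a time-varying plant with $f$ affine in $x$ and $g$ a multiple of the identity.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:R}
Let $n\ge2$. If $\Gamma<\infty$, then
\[
10^{-4}\kappa\Gamma\le R^*\le c_0n\kappa\Gamma .
\]
For $T=\infty$, the optimal ratio is finite if and only if $\mu<0$.
\end{corollary}
\begin{proof}
Combine Remark~\ref{rem:eps} with Theorem~\ref{th:lower}, letting $\delta\to0$ in Definition~\ref{def:R}. If $\mu\ge0$, then $\Gamma\to\infty$ as $T\to\infty$, and $R^*$ is nondecreasing in $T$.
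\end{proof}

\begin{remark}
Convex body chasing has a ratio of order $n$ \cite{sellke,chris}, so the factor $n$ is to be expected when $\Gamma$ is bounded. We do not determine whether the full product $n\Gamma$ is necessary. Also, the lower bound uses plants whose dependence on $x$ varies in time, as allowed in \cite{followup}. For the subclass $f(x)+w(t)$, $g(x)$ of \cite{source}, we claim only the upper bound.
\end{remark}

For contracting plants, all prior bounds can be dropped, and the contraction metric need not be known. The price is a slowly growing input bound and a ratio that we do not make explicit.

\begin{theorem}\label{th:free}
There is a controller, tuned only with $V,D,\varrho$, that has the following properties under Assumptions~\ref{as:con} and \ref{as:plant}.

(a) It keeps $\alpha>0$ for all $t\ge0$, and $\|u(t)\|=O(\ln^4(2+t))$.

(b) Suppose that, for some constant matrix $P\succ0$ and some $\gamma>0$,
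\begin{equation}\label{eq:P}
(x-y)^\top P\big(f(t,x)-f(t,y)\big)\le-\gamma\|x-y\|^2
\end{equation}
for all $t$ and all $x,y\in X$. Then there are constants $R,B_0$ such that $J(t)\le RJ^*(t)+B_0$ for all $t\ge0$. The ratio $R$ depends only on $n,\lambda,\Lambda,P,\gamma$ and the Lipschitz constant of $f$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Condition \eqref{eq:P} holds, for example, for $f=Ax+w(t)$ with any Hurwitz matrix $A$.

\section{An Analytical Example}\label{sec:example}

Let $\dot x=u$ in $\R^2$, with $x_0=0$ and $T=1$. For $0<\phi<\pi/4$, put $a_\pm=(\sin\phi,\pm\cos\phi)^\top$. Impose $\|x\|\le3$ and the two coupled constraints $a_\pm^\top x\ge\rho_\pm(t)$. The bounds $\rho_+$ and $\rho_-$ take turns rising from $-2$ to $\sin\phi$ and falling back, $k$ times in $[0,1]$. The point $x^\star=(1,0)^\top$ is always feasible, so $J^*(1)\le1$.

Consider the model-based filter that applies the smallest input keeping the state feasible. It projects the state alternately onto two lines that meet at $x^\star$ at the angle $2\phi$. Each projection after the first multiplies the distance to $x^\star$ by $\cos2\phi$. The input is always a nonnegative multiple of $a_+$ or $a_-$, so the first coordinate of the state grows at the rate $\|u\|\sin\phi$. Hence the effort of the filter tends to $1/\sin\phi$ as $k\to\infty$, and its ratio is unbounded as $\phi\to0$.

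In contrast, Theorem~\ref{th:upper} applies with $L=1$, $\mu=0$, $\kappa=1$ and $\Gamma=2$. It gives a ratio independent of $\phi$ and $k$.

\section{Conclusions}

For first-order, fully actuated plants under convex time-varying constraints, we determined the effort ratio of deterministic control without a model or preview, up to a factor of order $n$. In each dimension $n\ge2$ it has order $\kappa(1+L\int_0^Te^{\mu t}dt)$, and it is attained with bounded inputs. The constants are large and have not been optimized. Unlike the law of \cite{source}, the controller has memory and averages the solutions of convex programs. Cheaper implementations, randomized controllers and the joint dependence on $n$ and $\Gamma$ remain open.

\begin{thebibliography}{99}
\bibitem{irs} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.
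\bibitem{br} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{source} F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Control of nonlinear systems under multiple time-varying output constraints: A single funnel approach,'' in \emph{Proc. IEEE CDC}, pp.~6743--6748, 2023. Extended version: arXiv:2307.06465.
\bibitem{followup} F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints,'' arXiv:2401.03997, 2024.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~3861--3876, 2017.
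\bibitem{lanza} L. Lanza, J. K\"ohler, D. Dennst\"adt, T. Berger, and K. Worthmann, ``A model-free approach to control barrier functions using funnel control,'' arXiv:2505.17887, 2025.
\bibitem{fl} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, pp.~293--321, 1993.
\bibitem{blls} S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, ``Competitively chasing convex bodies,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{aggt} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' arXiv:1905.11877, 2019.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. ACM-SIAM SODA}, 2020. arXiv:1905.11968.
\bibitem{chris} N. Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
\bibitem{shi} G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, ``Online optimization with memory and competitive control,'' in \emph{Proc. NeurIPS}, 2020.
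\bibitem{pan} W. Pan, G. Shi, Y. Lin, and A. Wierman, ``Online optimization with feedback delay and nonlinear switching cost,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, 2022.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{zhou} H. Zhou, Y. Song, and V. Tzoumas, ``Safe non-stochastic control of control-affine systems: An online convex optimization approach,'' arXiv:2309.16817, 2023.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{ls} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{bh} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{bfk} D. Burago, S. Ferleger, and A. Kononenko, ``Uniform estimates on the number of collisions in semi-dispersing billiards,'' \emph{Ann. of Math.}, vol.~147, 1998.
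\bibitem{frr} A. Fiat, Y. Rabani, and Y. Ravid, ``Competitive $k$-server algorithms,'' \emph{J. Comput. Syst. Sci.}, vol.~48, 1994.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:steiner}}\label{app:steiner}

By induction, each $W_i$ is convex and $1$-Lipschitz. Hence $W_i\ge W_{i-1}$, with equality on $\C_i$. In particular, $d_i$ is nondecreasing. Any minimizer $m$ of $W_i$ satisfies $\|m-b\|\le d_i$, and therefore
\begin{equation}\label{eq:sandwich}
\|y-b\|\le W_i(y)\le\|y-b\|+2d_i .
\end{equation}

For $\|\theta\|<1$, let
\[
\Phi_i(\theta)=\min_y\big(W_i(y)-\theta^\top(y-b)\big).
\]
The minimum is attained by \eqref{eq:sandwich}. For $i\ge1$ every minimizer $y$ lies in $\C_i$. Otherwise, replacing $y$ by the point $a$ in \eqref{eq:W} would lower the value by at least $(1-\|\theta\|)\|y-a\|>0$. If $\|\theta\|\le\frac12$, comparison with $m$ gives $\frac12\|y-b\|\le\Phi_i(\theta)\le\frac32d_i$. Averaging over $\theta$ yields $\hat s_i\in\C_i$ and $\|\hat s_i-b\|\le3d_i$.

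The function $\Phi_i$ is concave. Wherever it is differentiable, the minimizer is unique and equals $b-\nabla\Phi_i(\theta)$. Let $\mathbb E$ denote the mean over unit vectors $\omega$. The divergence theorem gives
\[
\hat s_i=b-2n\,\mathbb E\big[\Phi_i(\omega/2)\,\omega\big].
\]
Since $0=\Phi_0\le\Phi_1\le\dots\le\Phi_N$, we have $\hat s_0=b$ and
\[
\sum_{i=1}^N\|\hat s_i-\hat s_{i-1}\|\le2n\,\mathbb E\,\Phi_N(\omega/2)\le2n\Phi_N(0)=2nd_N ,
\]
where the second inequality uses concavity.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Translate so that $b=0$. We prove convexity by induction, starting from $\Psi_0=0$. For real $A,A'\ge0$ and vectors $a,y$, and with $\sigma>1$, we have
\begin{gather*}
(A+A')^2=\inf_{\sigma>1}\Big(\sigma A^2+\frac{\sigma}{\sigma-1}A'^2\Big),\\
\sigma\|a\|^2+\frac{\sigma}{\sigma-1}\|y-a\|^2-\|y\|^2=\frac{\|y-\sigma a\|^2}{\sigma-1}.
\end{gather*}
Square \eqref{eq:W}, apply both identities, and substitute $z=\sigma a$. This gives
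\[
\Psi_i(y)=\inf_{\sigma>1,\ z\in\sigma\C_i}\Big(\sigma\Psi_{i-1}(z/\sigma)+\frac{\|y-z\|^2}{\sigma-1}\Big).
\]
Both terms are perspectives of convex functions, so their sum is jointly convex in $(y,z,\sigma)$. The set of allowed $(z,\sigma)$ is convex. Hence the partial infimum $\Psi_i$ is convex.

By \eqref{eq:sandwich}, $0\le\Psi_i(y)\le4d_i\|y\|+4d_i^2$. Along any ray, the slope of a convex function is at most its asymptotic slope. Thus $\Psi_i$ is $4d_i$-Lipschitz.

Since $W_i^2=\|\cdot\|^2+\Psi_i$ is strongly convex, it has a unique minimizer $m_i$, and
\begin{equation}\label{eq:pyth}
W_i(y)^2\ge d_i^2+\|y-m_i\|^2\qquad\text{for all }y.
\end{equation}
Appendix~\ref{app:steiner} with $\theta=0$ shows that $m_i\in\C_i$.

Finally, $\Psi_i=\Psi_{i-1}$ on $\C_i$. So $\Psi_1(\eta_1)=0$, and for $i\ge2$,
\[
\Psi_i(\eta_i)=\Psi_{i-1}(\eta_i)\le\Psi_{i-1}(\eta_{i-1})+4d_N\|\eta_i-\eta_{i-1}\|.
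\]
Summation gives $\Psi_N(\eta_N)\le4d_N\ell\le\frac12d_N^2+8\ell^2$. Inserting this into \eqref{eq:pyth} at $y=\eta_N$ proves \eqref{eq:key}.

\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

We use the following fact here and in Appendix~\ref{app:lower}. If $z\ne0$, $\|F\|\le L\|z\|$ and $F^\top z\le\mu\|z\|^2$, then the matrix
\begin{equation}\label{eq:A}
A=\frac{(F^\top z)I+Fz^\top-zF^\top}{\|z\|^2}
\end{equation}
satisfies $Az=F$, $\|A\|=\|F\|/\|z\|\le L$ and $A+A^\top\preceq2\mu I$. For $z=F=0$ we take $A=\mu I$.

Cut the last window at $t_N$. For window $k$, let $\tau_k$ be its length, let $d^{(k)}$ be the minimum of its last work function, and let $b_{k+1}$ be the minimizer. Put
\[
r_k=\|\eta(T_k)-b_k\|,\quad w_k=\int_{T_k}^{T_{k+1}}\!\|\chi\|,\quad\beta_k=L\bar\tau_k .
\]
For $\mu>0$ we have $e^{\mu T}=1+\mu E\le\Gamma$. Hence, for every $\mu$, $L\tau_k\le\beta_k\le1/300$.

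By Lemma~\ref{lem:steiner}, $\|s(t)-b_k\|\le3d^{(k)}$ for $T_k\le t<T_{k+1}$. The final jump to $b_{k+1}$ therefore has length at most $4d^{(k)}$. So the target moves by at most
\begin{equation}\label{eq:move}
(2n+4)d^{(k)}\le6n\,d^{(k)}
\end{equation}
in window $k$.

\textbf{\emph{Phase I: one window.}} We drop the index $k$ and write $r_+=r_{k+1}$, $\xi=\eta-b$ and $Q=3\beta d+w$. By \eqref{eq:free} and \eqref{eq:A},
\[
\dot\xi=A\xi+A(b-s)+\chi .
\]
Consequently,
\[
\tfrac{d}{dt}\|\xi\|\le\mu\|\xi\|+3Ld+\|\chi\|,\quad
\|\dot\xi\|\le L\|\xi\|+3Ld+\|\chi\|.
\]
Gronwall's inequality gives $\|\xi(t)\|\le e^{\mu(t-T_k)}r+e^\beta Q$. Let $\xi_+$ be the final value of $\xi$, and let $\ell$ be the length of $\eta$ in the window. Then $\ell\le\beta\sup\|\xi\|+Q$. Since $|\mu|\tau\le\beta$ and $e^{2\beta}<1.01$, we obtain
\[
\|\xi_+\|\le e^{\mu\tau}r+1.01Q,\qquad\ell\le1.01\beta e^{\mu\tau}r+1.01Q .
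\]
Apply \eqref{eq:key} and then the triangle inequality in $\R^2$:
\begin{align*}
\sqrt{r_+^2+d^2/2}&\le\sqrt{\|\xi_+\|^2+8\ell^2}\\
&\le e^{\mu\tau}r\sqrt{1+9\beta^2}+3.03Q\\
&\le e^{\mu\tau+5\beta^2}r+10\beta d+3.03w .
\end{align*}
By the Cauchy--Schwarz inequality, the left side is at least
\[
\sqrt{1-242\beta^2}\;r_++11\beta d\ \ge\ e^{-125\beta^2}r_++11\beta d .
\]
Subtract $10\beta d$ and multiply by $e^{125\beta^2}\in[1,1.01]$. The result is
\begin{equation}\label{eq:rec}
r_{k+1}+\beta_kd^{(k)}\le e^{\mu\tau_k+130\beta_k^2}\,r_k+4w_k .
\end{equation}

\textbf{\emph{Phase II: all windows.}} Put $\tilde r_k=e^{-\mu^+T_k}r_k$ and $a_k=\min\{\mu,0\}\tau_k+130\beta_k^2$. Multiplying \eqref{eq:rec} by $e^{-\mu^+T_{k+1}}$ and using \eqref{eq:tau} gives
\begin{equation}\label{eq:rec2}
\tilde r_{k+1}+\frac{e^{-1/300}}{300\Gamma}\,d^{(k)}\le e^{a_k}\tilde r_k+4w_k .
\end{equation}
An uncut window has $\beta_k\le2L\tau_k$, so
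\[
130\beta_k^2\le260L\tau_k\,\frac{e^{\mu^+T_k}}{300\Gamma}\le\frac{\tau_ke^{\mu^+T_k}}{E}.
\]
If $\mu\ge0$, these terms sum to at most $1$, by the definition of $E$. If $\mu<0$, then $1/E-|\mu|=|\mu|/(e^{|\mu|T}-1)\le1/T$. Hence $a_k\le\tau_k/T$, where $1/\infty=0$. The cut window contributes at most $130/300^2$. In all cases, $\sum_k\max\{a_k,0\}\le1.002$.

Divide \eqref{eq:rec2} by $\exp\big(\sum_{i\le k}\max\{a_i,0\}\big)$ and sum over $k$. The terms $\tilde r_k$ telescope, and we get
\[
\sum_kd^{(k)}\le825\,\Gamma\Big(r_0+4\sum_kw_k\Big).
\]
Together with \eqref{eq:move} and $6\cdot825\cdot4\le c_1$, this proves the lemma.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\textbf{\emph{Phase I: constraints and input bound.}} We show by induction that
\begin{equation}\label{eq:inv}
\alpha(t_j,x_j)\ge2\eps_j,\qquad\dist(x_j,K_j)\le4\eps_j .
\end{equation}
This holds for $j=0$, since $x_0\in K_0$. Assume it for $j$. On a thrust step $p_j\in K_j$, and on a coast step $p_j=x_j$ is within $\eps_j$ of $z_j\in K_j$. In both cases,
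\[
\alpha(t_j,p_j)\ge3\eps_j,\quad\dist(p_j,K_j)\le\eps_j,\quad\|p_j-x_j\|\le5\eps_j .
\]
By concavity, $\alpha(t_j,\cdot)\ge2\eps_j$ on the segment $[x_j,p_j]$. Hence the tube $\|e\|<\eps_j/2$ lies in $X$. In this tube the closed loop is measurable in $t$ and locally Lipschitz in $x$. The reference moves at speed at most $5v$, so
\[
\tfrac{d}{dt}\|e\|\le-\lambda\|u\|+\bar f+5v .
\]
By \eqref{eq:law}, $\|u\|$ is a nondecreasing function of $\|e\|$ that tends to infinity as $\|e\|\to\eps_j/2$. Since $e(t_j)=0$, the error cannot exceed the level at which $\|u\|=(\bar f+5v)/\lambda$. This gives the input bound and a unique solution up to $t_{j+1}$.

During the step, $\alpha(\cdot,z)$ changes by at most $V\eps_j/v\le\eps_j/8$ for each $z\in X$. Therefore $\alpha(t,x(t))>\eps_j$ on $I_j$, and $\alpha(t_{j+1},x_{j+1})\ge2\eps_j\ge2\eps_{j+1}$.

Now let $a\in K_j$, so that $\alpha(t_{j+1},a)\ge4\eps_{j+1}-V\eps_j/v$. Move $a$ toward a maximizer of $\alpha(t_{j+1},\cdot)$ by the fraction $2V\eps_j/(\varrho v)\le\eps_j/(2D)$ of the distance. By concavity and $\varrho-4\eps_{j+1}\ge\varrho/2$, the new point is in $K_{j+1}$. Thus $\dist(a,K_{j+1})\le\eps_j/2$, and
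\[
\dist(x_{j+1},K_{j+1})\le\tfrac12\eps_j+\eps_j+\tfrac12\eps_j\le4\eps_{j+1}.
\]
This proves \eqref{eq:inv}. Since $t_j\to\infty$, part (a) follows.

\textbf{\emph{Phase II: effort and target movement.}} Assume the hypotheses of (b), and let $t\in I_N$. Since $\bar f\le v/4$, the uncontrolled state moves by at most $\eps_j/4$ during step $j$. On a coast step it therefore stays in the dead zone, and $u=0$. Let $H$ be the sum of $\eps_j$ over the thrust steps with $j\le N$. Part (a) gives
\begin{equation}\label{eq:JH}
J(t)\le6H/\lambda .
\end{equation}

Consider the lag $\|x-q-s\|$, which is zero initially and equals $\|x_j-z_j\|$ at $t_j$. It is constant during a coast step. On a thrust step, the projection onto $K_j$ does not increase the distance to $z_j$, so $\|p_j-z_j\|\le\|x_j-z_j\|-\eps_j$. Hence the lag decreases by at least $\eps_j/2$ over that step. At time $t_j$ it increases by at most $\|s_j-s_{j-1}\|$. As the lag is nonnegative,
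\begin{equation}\label{eq:Hs}
H\le2\sum_{j=1}^N\|s_j-s_{j-1}\|.
\end{equation}

\textbf{\emph{Phase III: the benchmark in the moving frame.}} Let $c(\cdot)$ interpolate linearly between maximizers of $\alpha$ taken at the multiples of $\varrho/(2V)$. Then $\alpha(\cdot,c(\cdot))\ge\varrho/2$ and $\|\dot c\|\le2VD/\varrho\le v/2$. Let $\vartheta(\cdot)$ interpolate linearly between the values $\vartheta(t_j)=8\eps_j/\varrho\le1$. Define
\[
\hat y=(1-\vartheta)y+\vartheta c,\qquad\eta=\hat y-q,\qquad z=s+q .
\]
By concavity, $\hat y(t_j)\in K_j$, so $\eta(t_j)\in\C_j$. Also $\hat y\in X$, and $z\in X$ because $\|z-z_j\|\le\eps_j/4$ on $I_j$.

We omit the time argument of $f$ and put $F=f(\hat y)-f(z)$. Since $\eta-s=\hat y-z$, Assumption~\ref{as:inc} gives \eqref{eq:free}. The remainder is
\[
\chi=\dot\eta-F=\big(\dot{\hat y}-f(\hat y)\big)+\big(f(z)-\dot q\big).
\]
The first bracket equals
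\[
(1-\vartheta)gu^*+f(y)-f(\hat y)+\vartheta\big(\dot c-f(y)\big)+\dot\vartheta\,(c-y),
\]
so its norm is at most $\Lambda\|u^*\|+\vartheta(LD+\tfrac34v)+|\dot\vartheta|D$. On a coast step, $\dot q=f(x)$ and $\|z-x\|\le\eps_j$, so the second bracket has norm at most $L\eps_j$. On a thrust step its norm is at most $\bar f$, and these steps last at most $H/v$ in total. Moreover,
\[
\int_{I_j}\vartheta\le\frac{8\eps_j^2}{\varrho v},\qquad\int_0^\infty|\dot\vartheta|\le\frac{8\eps_0}{\varrho},
\]
and $\|\eta(0)-x_0\|\le\|y(0)-x_0\|+8\eps_0D/\varrho$. Adding these bounds gives
\[
\|\eta(0)-x_0\|+\int_0^{t_N}\!\|\chi\|\le Y+\frac{\bar fH}{v},
\]
where $Y$ denotes the bracket in \eqref{eq:main}.

Lemma~\ref{lem:robust} and \eqref{eq:Hs} now yield $H\le2c_1n\Gamma(Y+\bar fH/v)$. Since $v\ge4c_1n\Gamma\bar f$, it follows that $H\le4c_1n\Gamma Y$. With \eqref{eq:JH} and $24c_1\le c_0$, this proves (b).

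\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We run the controller on a simple plant and choose constraints that make it move. Afterwards we add a drift that vanishes along its trajectory and carries the benchmark almost for free.

\textbf{\emph{Phase I: setup.}} Put $L'=L-|\mu|$ and $S=\frac12\min\{T,1/|\mu|\}$. If $\mu>0$, let $M=e^{\mu T}$ and $t_b=T$. Otherwise let $M=1$ and $t_b=2S$. Let $t_a=t_b-S\ge S$. On $[t_a,t_b]$ we have $M/\mathrm e\le e^{\mu t}\le M$, where $\mathrm e$ is Euler's number. Since $E\le2SM$ and $2|\mu|S\le1$,
\begin{equation}\label{eq:GM}
\Gamma\le2M(1+L'S).
\end{equation}

Run the controller from $x_0=0$ on the plant $\dot x=\mu x+\gamma(t)u$, where $\gamma=\Lambda$ for $t<S$ and $\gamma=\lambda$ afterwards. Let $\zeta=e^{-\mu t}x$, and let $\ell$ be the length of $\zeta$ on $[t_a,t_b]$. Then
\begin{equation}\label{eq:Jl}
J(t_b)\ge\frac{M\ell}{\mathrm e\lambda}.
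\end{equation}

Put $N=\lfloor L'S/40\rfloor$ and
\[
\omega_0=\min\Big\{\frac1{50},\ \frac{1}{3\kappa M(N+1)}\Big\}.
\]
The constraints are
\[
a(t)<\zeta_1<a'(t),\quad|\zeta_2-\sigma(t)|<\omega(t),\quad|\zeta_i|<1\ \ (i\ge3).
\]
Initially $a'=-a=3N+2$, $\sigma=0$ and $\omega=\omega_0$. These values change only as described below. After $t_b$ the box is frozen in the coordinates $x$. The margin $\alpha$ is the least distance to a face in these coordinates, taken with its sign.

The positions, speeds and widths of all boxes below have bounds independent of the controller. This fixes $X,D,V,\varrho$. The constraints are chosen in finitely many stages, each from the trajectory observed so far. At every stage they can be continued to an instance, and by causality later choices do not affect the earlier trajectory. So the construction is well defined, and $\zeta$ obeys the constraints.

We also maintain two feasible \emph{candidate} paths in the $(\zeta_1,\zeta_2)$-plane. We split the velocity of a candidate $y$ as $\dot y=F+\chi$, where
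\begin{equation}\label{eq:free2}
\|F\|\le L'\|y-\zeta\|,\qquad F^\top(y-\zeta)\le0 .
\end{equation}
During $[0,S]$ the candidates move straight from $0$ to $(\pm1,0)$, with $F=0$. They then wait until $t_a$.

\textbf{\emph{Phase II: forcing movement.}} Starting at $t_a$, we play $N$ blocks of duration $20/L'$. They end by $t_a+S/2$. At the start of each block, $\omega=\omega_0$, and the candidates lie on the line $\zeta_2=\sigma$ at distance $2$ from each other. Let $p$ be the value of $\zeta_1$ at that time. Call the block \emph{costly} if $\zeta$ reaches distance $1/10$ from its initial position during the block.

\emph{Case A: both candidates have abscissas at distance at least $1/2$ from $p$.} Raise $\sigma$ at the rate $L'/4$ until the block becomes costly. This takes time at most $4(1/10+2\omega_0)/L'<1/L'$. Both candidates rise with $\sigma$, and meanwhile $\|y-\zeta\|\ge2/5$. Let $\chi$ be the component of $\dot y$ along $y-\zeta$. Then \eqref{eq:free2} holds. Since $|y_2-\zeta_2|\le\omega_0$, we have $\|\chi\|\le L'\omega_0$. Thus $\int\|\chi\|\le\omega_0$ over the block.

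\emph{Case B: one abscissa is at distance less than $1/2$ from $p$.} The other candidate is then at a distance between $3/2$ and $5/2$ from the point $o=(p,\sigma)$. Increase $\omega$ to $3$ in time $1/L'$, hold it for time $18/L'$, and restore it in time $1/L'$. If the block is costly, both candidates stay still.

Otherwise, we discard the near candidate and continue the far one in two ways. One continuation moves radially to distance $1$ from $o$. The other follows a logarithmic spiral about $o$, through the angle $\pi$, to distance $1$. They end at the points $(p\pm1,\sigma)$. On both paths the distance to $o$ decreases at a rate of at least $\|\dot y\|/8$, because
\[
\frac{\ln(3/2)}{\sqrt{\ln^2(3/2)+\pi^2}}>\frac18 .
\]
So each path has length at most $12$, and it can be traversed at speed $2L'/3$ while $\omega=3$.

Throughout such a block, the planar part of $\zeta$ is within $1/10+\omega_0<1/8$ of $o$. Hence $\|y-\zeta\|\ge7/8$, and
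\[
\dot y^\top(y-\zeta)\le-\tfrac18\|\dot y\|\,\|y-o\|+\tfrac18\|\dot y\|\le0 .
\]
Thus \eqref{eq:free2} holds with $\chi=0$. The next block falls under Case A.

It follows that one of any two consecutive blocks is costly. The largest absolute abscissa of a candidate grows by at most $3$ per block, so the candidates remain feasible.

At time $t_a+S/2$, choose a candidate whose abscissa $p^*$ satisfies $|p^*-\zeta_1|\ge1$, and keep it still. Move $a$ and $a'$ linearly to $p^*-\frac12$ and $p^*+\frac12$ by time $t_b$. This forces a further movement of at least $1/2$. Altogether,
\[
\ell\ge\frac12+\frac1{10}\Big\lfloor\frac{L'S}{80}\Big\rfloor\ge\frac{1+L'S}{800}.
\]
By \eqref{eq:GM} and \eqref{eq:Jl}, $J(t_b)\ge\Gamma/(4400\lambda)$.

\textbf{\emph{Phase III: the true plant.}} Let $x^\circ$ be the recorded trajectory, and let $y$ be the chosen candidate. Formula \eqref{eq:A}, applied to \eqref{eq:free2}, gives a measurable matrix $A(t)$ with
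\[
A(y-\zeta)=F,\qquad\|A\|\le L',\qquad A+A^\top\preceq0 .
\]
We take $A=0$ outside $[t_a,t_b]$. Define
\[
f(t,x)=\mu x+A(t)\big(x-x^\circ(t)\big),\qquad g(t,x)=\gamma(t)I .
\]
This plant satisfies Assumptions~\ref{as:plant} and \ref{as:inc}, with a bound $\bar f$ independent of the controller. The added term vanishes along $x^\circ$. By uniqueness, the controller produces the same trajectory and the same effort as before.

On this plant, the path $e^{\mu t}y$ is admissible with the input $u^*=e^{\mu t}\chi/\gamma$. Since $e^{\mu t}\le\sqrt{\mathrm e}$ on $[0,S]$,
\[
J^*(t_b)\le\frac{\sqrt{\mathrm e}}{\Lambda}+\frac{MN\omega_0}{\lambda}\le\frac2\Lambda .
\]

\section{Proof of Theorem~\ref{th:free}}\label{app:free}

We alternate between countably many controllers with doubling budgets, a standard device in online algorithms (see, e.g., \cite{frr}).

List all pairs $(Q_i,L_i)$, where $Q_i$ is an invertible rational matrix and $L_i$ is a positive integer. By inserting repetitions of $(I,1)$, we may assume that $\|Q_i\|,\|Q_i^{-1}\|\le i$. \emph{Mode $i$} is the controller of Theorem~\ref{th:upper} for the state $Q_ix$, the input $\tilde u$ defined by $u=Q_i^\top\tilde u$, and the margin $\alpha/i$. Its design values are $L=L_i$, $\mu=-1/L_i$ and $T=\infty$. In these coordinates, Assumptions~\ref{as:con} and \ref{as:plant} hold with the constants
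\[
V/i,\quad\varrho/i,\quad iD,\quad i\bar f,\quad\lambda/i^2,\quad i^2\Lambda .
\]

In round $k=1,2,\dots$, run the modes $i=1,\dots,k$ in turn. Start each one afresh from the current state, with $v=k(1+4VD/\varrho)$ and $\eps_j=\eps_0/(j+1)$, where $\eps_0$ satisfies \eqref{eq:par}. Stop mode $i$ when it has spent the effort $2^k/i^2$. If this never happens, the mode runs forever.

By Theorem~\ref{th:upper}(a), the margin stays positive, so every restart is possible. Moreover, $\|u\|=O(k^4)$ in round $k$. A completed round therefore lasts at least a constant times $2^k/k^4$. Hence the round in progress at time $t$ has index $O(\ln(2+t))$, which proves (a).

For (b), choose a rational $Q$ so close to $P^{1/2}$ that \eqref{eq:P} holds with $Q^\top Q$ and $\gamma/2$ in place of $P$ and $\gamma$. This is possible because $f$ is Lipschitz. In the coordinates $Qx$, Assumption~\ref{as:inc} then holds with $(L_i,-1/L_i)$ for some index $i$ with $Q_i=Q$. Fix this $i$. The speed condition of Theorem~\ref{th:upper}(b) holds for mode $i$ in all rounds $k\ge k_0$, for some $k_0\ge i$.

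Let $t$ lie in round $k+1$, with $k\ge k_0$. Apply \eqref{eq:main} to the run of mode $i$ in round $k$, and to the restriction of any admissible pair on $[0,t]$. The initial distance is at most $iD$, and $B$ is bounded independently of $k$. Hence
\[
2^k/i^2\le R_1J^*(t)+B_1 ,
\]
where $B_1$ is independent of $k$ and $t$, and $R_1$ depends only on $n$, $\kappa$ and $i$. Round $k'$ costs at most $2^{k'+1}$. Therefore
\[
J(t)\le2^{k+3}\le8i^2\big(R_1J^*(t)+B_1\big).
\]
Until the end of round $k_0$ we have $J(t)\le2^{k_0+2}$. This proves (b).

\end{document}
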